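# Sharp Possibility Results for Graph Clustering: Monotonic Consistency on a Few Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strazzeri and Sánchez-García proved that Kleinberg's clustering axioms become compatible when Consistency is required only for transformations that are monotonic on all $\binom n2$ distances. We show that monotonicity on $(1+o(1))\ln n/\ln\ln n$ distances is enough, with all other distances as free as in Kleinberg's axiom, and that this is optimal. Namely, we give an explicit function $\rho(n)$ such that, on every connected graph with $n$ vertices, any $\rho(n)$ edges give a possibility theorem and, for large $n$, any $\rho(n)-2$ edges give an impossibility theorem. Letting the edges depend on the input does not change the leading term. If the algorithm must also be invariant under relabelling, the threshold on the complete graph rises to $\Theta(n)$.

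## Introduction

A clustering algorithm turns distances between objects into a partition of the objects. Kleinberg [1] showed that no such algorithm can ignore the unit of measurement (Scale Invariance), reach every partition (Richness), and keep its output whenever distances shrink inside clusters and grow between them (Consistency).

Strazzeri and Sánchez-García [2] obtained a possibility theorem by changing only the third axiom. Their *Monotonic Consistency* applies when one expansive function stretches every inter-cluster distance and its inverse shrinks every intra-cluster distance. Their algorithm `SiR-Morse` satisfies this axiom, Scale Invariance and Richness. On a sparse graph it reaches the connected partitions that are compatible with a fixed vertex labelling.

These two theorems are far apart. Kleinberg's transformations move each distance independently, whereas monotonic transformations tie all the distances together. In this article, we locate the point between them at which impossibility turns into possibility. We ask a transformation to be monotonic only on a *control set* $W$ of edges. Then $W=\emptyset$ gives Kleinberg's axiom, the full edge set gives the axiom of [2], and shrinking $W$ strengthens the axiom. For a million points, any $12$ of the roughly $5\cdot10^{11}$ pairs suffice for compatibility, and no $10$ do.

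*Related work.* Kleinberg [1] showed that the ranges of scale-invariant, consistent algorithms are exactly the antichains under refinement. Lemma 6 adapts his argument with three scales, and Theorem 7 uses his minimum-sum construction. Allowing only the inner, or only the outer, half of his transformations still leads to impossibility [3]. For a fixed number of clusters, Single Linkage is consistent and depends only on the order of the distances [1, 4].

Cohen-Addad, Kanade and Mallmann-Trenn [5] require Consistency only when a cost-optimal number of clusters is unchanged. From them we take the idea of first choosing the number of clusters and then running a consistent algorithm. Kłopotek [6] studies transformations that preserve the order of distances within clusters. Kłopotek and Kłopotek [7] obtain Richness and Scale Invariance by encoding a partition in a ratio of distances, and our codes are an ordinal version of this device. Other possibility results change the input to an unweighted graph [8] or the output to a hierarchy [9]. We know of no earlier bound on how many distances must be constrained, beyond the two extremes in [1, 2].

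*Overview of results.* In Section 1 we characterise the control sets that make the axioms compatible (Theorem 7). This already removes the labelling restriction from the graph theorem of [2] (Corollary 8). In Section 2 we introduce `Coded-Linkage` and prove our main result, which determines the threshold up to one edge (Theorem 14). Section 3 treats control sets that depend on the input (Theorems 15 and 16) and permutation-invariant algorithms (Theorem 17). Table 1 collects the bounds.

| Control set | Edges necessary | Edges sufficient |
|---|---|---|
| Earlier results [1, 2], complete graph | $1$ | $\binom n2$ |
| Fixed | $\rho(n)-1$ | $\rho(n)$ |
| Fixed, each partition attained on an open set | $\rho^*(n)-1$ | $\rho^*(n)$ |
| Adaptive | $\tau(n)-3$ | $\tau(n)+o(\ln\ln n)$ |
| Adaptive, permutation-invariant, complete graph | $n$ | $4(n-1)$ |

Table 1: Bounds for large $n$. The middle three rows hold on every connected graph. Each of $\rho,\rho^*,\tau$ is asymptotic to $\ln n/\ln\ln n$.

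## 1. Monotonic Consistency on a Set of Edges

In this section, we define the axioms and reduce their compatibility to a finite problem about rankings.

### 1.1. A review of the axioms

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices. A *distance* is a function $d\colon E\to(0,\infty)$. As in [1, 2], no triangle inequality is assumed. A *clustering algorithm* $F$ maps distances to partitions of $V$. Kleinberg's setting is the complete graph.

For a partition $\mathcal P$, let $E_{\mathcal P}$ be its set of intra-cluster edges. Its *trace* on $W\subseteq E$ is $W\cap E_{\mathcal P}$. We call $\mathcal P$ *connected* if each cluster induces a connected subgraph, and *discrete* if each cluster is a single vertex. Two partitions are *comparable* if one refines the other. A *$\mathcal P$-transformation* of $d$ is a distance $d'$ with $d'\le d$ on $E_{\mathcal P}$ and $d'\ge d$ elsewhere.

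- **Scale Invariance:** $F(\alpha d)=F(d)$ for all $d$ and all $\alpha>0$.
- **Connected-Richness:** Every connected partition is an output of $F$.
- **Stable Richness:** Every connected partition is the output on a non-empty open set of distances.
- **Consistency:** $F(d')=F(d)$ for every $F(d)$-transformation $d'$ of $d$.

On a complete graph, Connected-Richness is Richness. Stable Richness is a stronger version, which prevents an algorithm from relying on exact ties.

A *ranking* of a set is a total preorder on it, and it is *strict* if it has no ties. A distance induces a ranking on each set of edges. An *initial segment* is a subset, possibly empty or full, whose elements are all strictly below those outside it. A ranking has at most one initial segment of each size.

### 1.2. Control sets

Following [2], a continuous map $\eta\colon[0,\infty)\to[0,\infty)$ with $\eta(0)=0$ is *expansive* if $\eta(x)-\eta(y)\ge x-y$ whenever $x\ge y$. Such a map is an increasing bijection.

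**Definition 1.** Let $W\subseteq E$. A $\mathcal P$-transformation $d'$ of $d$ is *monotonic on $W$* if, for some expansive $\eta$,
$$d'=\eta^{-1}\circ d\ \text{ on } W\cap E_{\mathcal P},\qquad d'=\eta\circ d\ \text{ on } W\setminus E_{\mathcal P}.$$
It is *ordered on $W$* if $d$ and $d'$ induce the same ranking on $W\cap E_{\mathcal P}$, and the same ranking on $W\setminus E_{\mathcal P}$.

**Definition 2.** $F$ satisfies *$W$-Monotonic Consistency*, respectively *$W$-Ordinal Consistency*, if $F(d')=F(d)$ for every $F(d)$-transformation $d'$ of $d$ that is monotonic, respectively ordered, on $W$.

Monotonic Consistency in [2] is the case $W=E$. For $W\subseteq W'$, the axioms are related by
$$\text{Consistency}\Rightarrow W\text{-Ordinal}\Rightarrow W\text{-Monotonic}\Rightarrow W'\text{-Monotonic}\Rightarrow\text{Monotonic}.$$
We prove possibility for the ordinal axiom and impossibility for the monotonic one.

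**Example 1.** `SiR-Morse` needs almost all edges to be controlled. On the complete graph with vertices $v_1,\dots,v_n$, it links each vertex to its nearest neighbour if that neighbour is unique and has a larger index. There is one cluster for each vertex with no outgoing link. Suppose its output on $d$ is $\{V\}$, and that $v_iv_j\notin W$ for some $i<j<n$. Shrink this edge alone until it is the unique shortest edge. This transformation is monotonic on $W$, but now neither $v_j$ nor $v_n$ has an outgoing link. So $W$-Monotonic Consistency forces $|W|\ge\binom{n-1}2$.

**Lemma 3.** *Suppose the trace of $\mathcal P$ is an initial segment of the ranking induced by $d$ on $W$. Then every $\mathcal P$-transformation of $d$ that is ordered on $W$ induces that same ranking on $W$.*

**Proof.** Comparisons within the trace, and within its complement, are preserved by definition. Edges in the trace start strictly below the others and do not grow, while the others do not shrink. ∎

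### 1.3. Witnesses

**Definition 4.** A triple $(\mathcal P,d,W)$ is a *witness* for $F$ if $F(d')=\mathcal P$ for every $\mathcal P$-transformation $d'$ of $d$ that is monotonic on $W$. A ranking of an edge set $U\supseteq W$ *fits* the witness if $U\cap E_{\mathcal P}$ is an initial segment, and the ranking agrees with that of $d$ on each of $W\cap E_{\mathcal P}$ and $W\setminus E_{\mathcal P}$.

We first show that a sufficiently extreme ordered transformation is monotonic.

**Lemma 5.** *Let $D=\max d$, and let $\delta$ be the least positive difference between elements of $\{0\}\cup d(E)$. Let $d'$ induce the same rankings as $d$ on $W\cap E_{\mathcal P}$ and on $W\setminus E_{\mathcal P}$. Suppose that $d'\le\delta/2$ on $E_{\mathcal P}$, that $d'\ge2D$ off $E_{\mathcal P}$, and that distinct values of $d'$ off $E_{\mathcal P}$ differ by at least $D$. Then $d'$ is a $\mathcal P$-transformation of $d$ that is monotonic on $W$.*

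**Proof.** It is a $\mathcal P$-transformation because $\delta\le d\le D$. Consider two groups of points in the plane:
$$\{(0,0)\}\cup\{(d'(e),d(e)):e\in W\cap E_{\mathcal P}\},\qquad\{(d(e),d'(e)):e\in W\setminus E_{\mathcal P}\}.$$
Within each group the two coordinates induce the same ranking. The first group lies in $[0,\delta/2]\times[0,D]$ and the second in $[\delta,D]\times[2D,\infty)$.

Join the points from left to right, and continue with slope $1$ after the last one. A segment within the first group has rise at least $\delta$ and run at most $\delta/2$. Every other segment between two points has rise at least $D$ and run at most $D$. All slopes are therefore at least $1$, and we obtain the required $\eta$. ∎

**Lemma 6.** *Let $F$ be scale-invariant, with witnesses $(\mathcal P,d_1,W_1)$ and $(\mathcal Q,d_2,W_2)$, where $\mathcal P$ strictly refines $\mathcal Q$. Then no ranking of $W_1\cup W_2$ fits both.*

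**Proof.** Suppose one does, and choose $x\colon E\to\{1,2,\dots\}$ inducing it. For an integer $t\ge1$, let
$$y=x\ \text{ on }E_{\mathcal P},\qquad y=t^2x\ \text{ on }E_{\mathcal Q}\setminus E_{\mathcal P},\qquad y=t^4x\ \text{ off }E_{\mathcal Q}.$$
Both traces are initial segments, so $y$ induces the same ranking on $W_1\cup W_2$.

The distance $y/t$ is at most $(\max x)/t$ on $E_{\mathcal P}$, and its other values are positive multiples of $t$. For large $t$, Lemma 5 gives $F(y/t)=\mathcal P$. The same reasoning applies to $y/t^3$ and $E_{\mathcal Q}$, and gives $F(y/t^3)=\mathcal Q$. This contradicts Scale Invariance. ∎

### 1.4. Characterisation of compatible control sets

**Theorem 7.** *For $W\subseteq E$, the following are equivalent.*

*(i) Scale Invariance, Connected-Richness and $W$-Ordinal Consistency are compatible.*

*(ii) Scale Invariance, Connected-Richness and $W$-Monotonic Consistency are compatible.*

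*(iii) Each connected partition can be assigned a ranking of $W$ having its trace as an initial segment, so that distinct comparable partitions receive different rankings.*

**Proof.** Clearly (i) implies (ii). Given $F$ as in (ii), choose $d_{\mathcal P}$ with $F(d_{\mathcal P})=\mathcal P$ for each connected $\mathcal P$. Assign to $\mathcal P$ the unique ranking of $W$ that fits $(\mathcal P,d_{\mathcal P},W)$. Lemma 6 gives (iii).

Assume (iii). Given $d$, let $\mathcal A$ be the set of partitions whose assigned ranking is the one induced by $d$ on $W$. If $\mathcal A$ is empty, set $F(d)=\{V\}$. Otherwise let $F(d)$ minimise the cost $\sum_{e\in E_{\mathcal P}}d(e)$ over $\mathcal P\in\mathcal A$, with ties broken by a fixed order on partitions. This is scale-invariant.

Let $\mathcal P=F(d)$, and apply a $\mathcal P$-transformation that is ordered on $W$. By Lemma 3, $\mathcal A$ is unchanged. For any $\mathcal Q$, the cost of $\mathcal Q$ minus that of $\mathcal P$ is
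$$\sum_{e\in E_{\mathcal Q}\setminus E_{\mathcal P}}d(e)-\sum_{e\in E_{\mathcal P}\setminus E_{\mathcal Q}}d(e),$$
which does not decrease. So the output is still $\mathcal P$.

Finally, let $\mathcal P$ be connected. Choose $d$ inducing its assigned ranking, with $d<1/|E|$ on $E_{\mathcal P}$ and $d\ge1$ elsewhere. Any other $\mathcal Q\in\mathcal A$ is connected and does not refine $\mathcal P$, so $E_{\mathcal Q}\not\subseteq E_{\mathcal P}$. Thus $\mathcal Q$ costs at least $1$, while $\mathcal P$ costs less than $1$, and $F(d)=\mathcal P$. ∎

**Corollary 8.** *Scale Invariance, Connected-Richness and Monotonic Consistency are compatible on $G$ if and only if $G$ has at least three edges.*

**Proof.** Take $W=E$. If $|E|\ge3$, give $\{V\}$ the ranking with all edges tied, and give the discrete partition a strict ranking. Give every other connected $\mathcal P$ the two-level ranking with lower level $E_{\mathcal P}$. These rankings are all different.

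If $|E|=2$, the two connected partitions with two clusters must receive the two strict rankings. So for $|E|\le2$ only one ranking is available for $\{V\}$ and the discrete partition, which are comparable with every partition. ∎

## 2. Coded Linkage

In this section we construct an algorithm that reads a trace and a number of clusters from the ranking of $W$, and passes them to a consistent algorithm. We then show that no algorithm can use a substantially smaller control set.

### 2.1. Constrained Single Linkage

We use Single Linkage with must-link and cannot-link constraints (see [10] for agglomerative clustering with such constraints). In this subsection $G$ need not be connected.

Call $S\subseteq W$ *closed in $W$* if no edge of $W\setminus S$ has both ends in one component of $(V,S)$. Every trace is closed. For closed $S$ and $k\ge1$, define $L_{W,S,k}(d)$ as follows.

> **Algorithm 1.** Start with the components of $(V,S)$ as clusters. Scan the edges in increasing order of $d$, breaking ties by a fixed order on $E$. Merge the clusters at the ends of the current edge if (a) there are more than $k$ clusters, (b) these two clusters are distinct, and (c) no edge of $W$ joins them. Return the final partition.

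The output is connected, has trace $S$, and depends only on the ranking of $E$. We say that $d$ *separates* $\mathcal P$ if $E_{\mathcal P}$ is an initial segment of that ranking.

**Lemma 9.** *$L_{W,S,k}$ satisfies Consistency. If $\mathcal P$ is a connected partition with trace $S$ and $k$ clusters, and $d$ separates $\mathcal P$, then $L_{W,S,k}(d)=\mathcal P$.*

**Proof.** The following holds for any connected $\mathcal P$ with trace $S$, in any run of the algorithm.

$(*)$ If the current partition refines $\mathcal P$ and has more than $k$ clusters, then each edge of $E_{\mathcal P}$ scanned so far lies inside a current cluster.

Indeed, (a) held when such an edge was scanned. If (b) held, then so did (c), because an edge of $W$ inside a cluster of $\mathcal P$ belongs to $S$, and edges of $S$ never join distinct clusters.

(**Separated inputs**) The edges of $E_{\mathcal P}$ are scanned first, and the partition they produce refines $\mathcal P$. By $(*)$ and the connectedness of $\mathcal P$, it cannot have more than $k$ clusters. So it equals $\mathcal P$, and no later merge occurs.

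(**Consistency**) Let $\mathcal P=L_{W,S,k}(d)$, and let $d'$ be a $\mathcal P$-transformation of $d$. If $f\in E_{\mathcal P}$ precedes $e\notin E_{\mathcal P}$ in the scan for $d$, then it also does so in the scan for $d'$.

Suppose the run on $d'$ merges along an edge outside $E_{\mathcal P}$, and let $e$ be the first such edge. Let $\mathcal R$ and $\mathcal R'$ be the partitions just before $e$ is scanned in the runs on $d$ and $d'$. The partition $\mathcal R$ is generated by $S$ and by edges of $E_{\mathcal P}$ that precede $e$ in both scans. By $(*)$, it refines $\mathcal R'$. Conditions (a)–(c) for $e$ pass from $\mathcal R'$ to any refinement. So the run on $d$ also merges along $e$, contradicting $e\notin E_{\mathcal P}$.

Hence the output $\mathcal P'$ for $d'$ refines $\mathcal P$. If it has more than $k$ clusters, $(*)$ gives $\mathcal P'=\mathcal P$. If the starting partition has at most $k$ clusters, neither run merges anything. In the remaining case $k\le|\mathcal P|\le|\mathcal P'|\le k$, so again $\mathcal P'=\mathcal P$. ∎

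### 2.2. Codes

An *$N$-code* on $W$ is an injective map $c$ from the pairs $(S,k)$, with $S\subseteq W$ and $1\le k\le N$, to rankings of $W$, such that $S$ is an initial segment of $c(S,k)$.

Let $u_a$ be the number of rankings of an $a$-element set, so that $u_0,u_1,\ldots=1,1,3,13,75,541,4683,47293,\ldots$. Define
$$H(r)=\Big(\sum_{a=0}^r\frac1{u_au_{r-a}}\Big)^{-1},\qquad H^*(r)=\Big(\sum_{a=0}^r\frac1{a!\,(r-a)!}\Big)^{-1}=\frac{r!}{2^r},$$
and
$$\rho(n)=\min\{r:H(r)\ge n\},\qquad\rho^*(n)=\min\{r:H^*(r)\ge n\}.$$

**Lemma 10.** *Let $|W|=r$. If $N\le H(r)$, there is an $N$-code on $W$. If $N\le H^*(r)$, there is one using only strict rankings.*

**Proof.** A set $S$ of size $a$ is an initial segment of exactly $u_au_{r-a}$ rankings. Let each pair $(S,k)$ spread a unit of weight equally among those rankings. A ranking has at most one initial segment of each size, so it receives total weight at most $N/H(r)\le1$. Hence any $m$ pairs have at least $m$ available rankings between them, and Hall's marriage theorem gives the injection. For strict rankings, replace $u_a$ by $a!$. ∎

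### 2.3. A possibility theorem for small control sets

Fix an $n$-code $c$ on $W$.

> **Algorithm 2 (`Coded-Linkage`).** If the ranking induced by $d$ on $W$ is $c(S,k)$ with $S$ closed in $W$, return $L_{W,S,k}(d)$. Otherwise return $\{V\}$.

**Theorem 11.** *`Coded-Linkage` satisfies Scale Invariance, Connected-Richness and $W$-Ordinal Consistency. If $c$ uses only strict rankings, it also satisfies Stable Richness.*

**Proof.** (**Scale Invariance**) The output depends only on the ranking of $E$.

(**Ordinal Consistency**) The trace of the output $\mathcal P$ is either $S$ or $W$, so it is an initial segment of the ranking of $W$. By Lemma 3, a $\mathcal P$-transformation that is ordered on $W$ preserves this ranking. The algorithm therefore either returns $\{V\}$ again or calls the same $L_{W,S,k}$, which is consistent by Lemma 9.

(**Richness**) Let $\mathcal P$ be connected, with trace $S$ and $k$ clusters. Since $S$ is an initial segment of $c(S,k)$, some $d$ separates $\mathcal P$ and induces $c(S,k)$ on $W$. By Lemma 9 the output is $\mathcal P$. If $c(S,k)$ is strict, choose $d$ without ties. The ranking of $E$, and hence the output, is then constant near $d$. ∎

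### 2.4. An impossibility theorem for smaller control sets

The obstruction is a long chain of partitions whose common trace contains about half of $W$.

**Lemma 12.** *Let $|W|=r$. There are a set $S\subseteq W$ with $\big||S|-r/2\big|\le\sqrt{r/2}$ and a refinement chain of at least $n-r$ connected partitions, all with trace $S$.*

**Proof.** A graph with at most $r$ edges and minimum degree $m$ has $m(m+1)/2\le r$, so $m\le\sqrt{2r}$. Repeatedly delete a vertex of minimum degree from $(V,W)$. The number of remaining edges falls from $r$ to $0$ in steps of at most $\sqrt{2r}$. At some stage, the remaining edge set $S$ has the required size. It is closed in $W$, being the edge set of an induced subgraph of $(V,W)$.

Start with the components of $(V,S)$, of which there are at least $n-|S|$. For as long as possible, merge two clusters that are joined by an edge of $G$ but by no edge of $W$. Every partition obtained is connected and has trace $S$.

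At the end, any two adjacent clusters are joined by an edge of $W\setminus S$. As $G$ is connected, at most $r-|S|+1$ clusters remain. The chain therefore has at least $(n-|S|)-(r-|S|+1)+1=n-r$ members. ∎

**Theorem 13.** *Suppose $F$ satisfies Scale Invariance, Connected-Richness and $W$-Monotonic Consistency, with $|W|=r$. Then, for some integer $a\in[0,r]$ with $|a-r/2|\le\sqrt{r/2}$,*
$$n\le r+u_au_{r-a}.$$
*Under Stable Richness, $u_au_{r-a}$ can be replaced by $a!\,(r-a)!$.*

**Proof.** Take the chain of Lemma 12 and let $a=|S|$. For each member $\mathcal P$, choose $d_{\mathcal P}$ with output $\mathcal P$, and take the ranking of $W$ that fits $(\mathcal P,d_{\mathcal P},W)$. By Lemma 6 these rankings are distinct. They all have $S$ as an initial segment, so there are at most $u_au_{r-a}$ of them. Under Stable Richness each $d_{\mathcal P}$ can be chosen without ties, and then the rankings are strict. ∎

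The case $r=0$ recovers the impossibility theorems of [1] and [2].

### 2.5. The threshold

Our main result is that the last two theorems meet, up to one edge.

**Theorem 14.** *There is an absolute constant $n_0$ such that the following hold for every connected graph $G$ with $n$ vertices and every $W\subseteq E$.*

*(i) If $|W|\ge\rho(n)$, a polynomial-time algorithm satisfies Scale Invariance, Connected-Richness and $W$-Ordinal Consistency. In particular, it satisfies $W$-Monotonic Consistency and Monotonic Consistency.*

*(ii) If $n\ge n_0$ and $|W|\le\rho(n)-2$, no algorithm satisfies Scale Invariance, Connected-Richness and $W$-Monotonic Consistency.*

*(iii) Both statements hold with Stable Richness and $\rho^*$ in place of Connected-Richness and $\rho$.*

*Moreover, $\rho(n)\sim\rho^*(n)\sim\ln n/\ln\ln n$.*

**Proof.** We use the classical estimate $u_a\sim a!/(2\gamma^{a+1})$, where $\gamma=\ln2$ [11]. Uniformly for $0\le a\le r$, it gives
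$$u_au_{r-a}=\Theta\Big(r!\,\gamma^{-r}\Big/\binom ra\Big),\qquad H(r)=\Theta\big(r!\,(2\gamma)^{-r}\big).\tag{1}$$
Thus $\ln H(r)=r\ln r+O(r)$, and $\rho(n)\sim\ln n/\ln\ln n$.

(i) Apply Lemma 10 and Theorem 11 to a subset of $W$ of size $r=\rho(n)$. The code is a matching in a bipartite graph with $n2^r+u_r=n^{1+o(1)}$ vertices, so it can be found in polynomial time. Algorithm 1 also runs in polynomial time.

(ii) Enlarging $W$ weakens the axiom, and $|E|\ge n-1$, so for large $n$ we may assume $|W|=r=\rho(n)-2$. By the definition of $\rho$ and by (1),
$$n>H(r+1)=\Theta\big(rH(r)\big).$$
For $|a-r/2|\le\sqrt{r/2}$, Stirling's formula gives $\binom ra=\Theta(2^r/\sqrt r)$. If an algorithm existed, Theorem 13 and (1) would give $n=O(\sqrt r\,H(r))$. All implied constants are absolute and $r\to\infty$ with $n$, so this is a contradiction for large $n$.

(iii) Repeat the argument with $a!$, $H^*$ and $1$ in place of $u_a$, $H$ and $\gamma$. ∎

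**Example 2.** Let $n=10^6$. Since $H(12)>4.9\cdot10^6$, any $12$ edges give a possibility theorem. For $r=10$, Theorem 13 requires $n\le10+\max_{3\le a\le7}u_au_{10-a}=614819$, so any $10$ edges give an impossibility theorem.

## 3. Adaptive Control Sets

In this section, we let the algorithm choose its control set after seeing the input.

- **$r$-Monotonic Consistency:** For every $d$ there is a set $W(d)$ of at most $r$ edges such that $(F(d),d,W(d))$ is a witness for $F$.

This follows from $W$-Monotonic Consistency for any $W$ with $|W|\le r$, and it implies Monotonic Consistency. The argument of Example 1 shows that `SiR-Morse` still needs $r\ge\binom{n-1}2$.

### 3.1. An impossibility theorem for adaptive control sets

Lemma 12 no longer applies, because the control set can change along the chain. We use a random chain instead.

**Theorem 15.** *Let $n\ge6$ and $r\ge1$. If $F$ satisfies Scale Invariance, Connected-Richness and $r$-Monotonic Consistency on $G$, then*
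$$n\le72\,r\,u_r\log_2n.$$

**Proof.** Fix a spanning tree $T$, with $N=n-1$ edges. For each set $C$ of tree edges, the components of $T-C$ form a connected partition $\mathcal P_C$. Fix a witness $(\mathcal P_C,d_C,W_C)$ with $|W_C|\le r$.

(**A random chain**) Order the tree edges uniformly at random and let $C_i$ consist of the first $i$. Write $(\mathcal P_i,d_i,W_i)$ for the corresponding witness. Put
$$h=\lceil N/2\rceil,\qquad\lambda=3\log_2n,\qquad M=\lfloor n/(12r\lambda)\rfloor.$$
Both $h$ and $N-h$ are at least $n/3$, and $M<n/3$. An edge of $G$ *moves* if it is intra-cluster for $\mathcal P_h$ and inter-cluster for $\mathcal P_{h+M}$. An index $i\in[h,h+M]$ is *good* if no edge of $W_i$ moves.

Fix such an index $i$. A given tree path with $\ell$ edges avoids $C_i$ with probability at most $(1-i/N)^\ell\le2^{-\ell}$. So, except with probability at most $n^22^{-\lambda}=1/n$, every tree path avoiding $C_i$ has fewer than $\lambda$ edges. Condition on a value of $C_i$ with this property. This determines $W_i$, while the orders inside and outside $C_i$ remain uniform. Let $e\in W_i$. There are two cases.

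1. The tree path between the ends of $e$ meets $C_i$. Fix an edge of this path in $C_i$. If $e$ moves, that edge is not in $C_h$, which has probability $(i-h)/i\le3M/n$.
2. The path avoids $C_i$. If $e$ moves, one of the path's fewer than $\lambda$ edges is in $C_{h+M}$. This has probability at most $\lambda(h+M-i)/(N-i)\le\lambda M/(N-h)\le3\lambda M/n$.

Hence $i$ fails to be good with probability at most $1/n+3r\lambda M/n\le1/2$. We can therefore fix an ordering for which the number of good indices is at least
$$\frac{M+1}2\ge\frac n{72\,r\log_2n}.\tag{2}$$

(**A random ranking**) We use an urn construction in the style of Stam [12]. Exactly $\binom qj$ functions into $\{1,\dots,q\}$ induce a given ranking with $j$ levels, and $\sum_{q\ge1}\binom qj2^{-q-1}=1$ for $j\ge1$. Summing over the rankings of an $r$-element set gives $\sum_{q\ge1}q^r2^{-q-1}=u_r$.

Choose $q\ge1$ with probability $q^r2^{-q-1}/u_r$, and then choose $x\colon E\to\{1,\dots,q\}$ uniformly. On a set of $s$ edges, with $1\le s\le r$, the function $x$ induces a given ranking with $j$ levels with probability
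$$\frac1{u_r}\sum_{q\ge1}q^{r-s}\binom qj2^{-q-1}\ge\frac1{u_r}.$$
So the event $A_i$ that $x$ and $d_i$ induce the same ranking on $W_i$ has probability at least $1/u_r$. This is also true if $W_i$ is empty.

Suppose $A_i$ and $A_{i'}$ both occur, for good indices $i<i'$. No edge of $W_i\cup W_{i'}$ moves, so $\mathcal P_i$ and $\mathcal P_{i'}$ have the same trace on this set. Rank the trace below its complement, and rank each of the two parts by $x$. This ranking fits both witnesses, contradicting Lemma 6. The events $A_i$ for good $i$ are thus disjoint, and there are at most $u_r$ good indices. Comparing with (2) completes the proof. ∎

### 3.2. The adaptive threshold

Let $r(G)$ be the least $r$ for which Scale Invariance, Connected-Richness and $r$-Monotonic Consistency are compatible on $G$. Let $\tau(n)=\min\{r:u_r\ge n\}$, so that $\tau(n)\sim\ln n/\ln\ln n$.

**Theorem 16.** *For all sufficiently large $n$ and every connected graph $G$ with $n$ vertices,*
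$$\tau(n)-3\le r(G)\le\tau(n)+\rho(2\tau(n))=\tau(n)+o(\ln\ln n).$$

**Proof.** (**Lower bound**) Suppose the axioms are compatible for $r=\tau(n)-4$. Counting rankings with a unique top element gives $u_{a+1}\ge(a+1)u_a$, so $n>u_{r+3}\ge r^3u_r$. Also $\log_2n\le\log_2u_{r+4}=O(r\ln r)$. Theorem 15 then gives $r^3=O(r^2\ln r)$, which is false for large $n$.

(**Upper bound**) Let $t=\tau(n)$. For large $n$ there are disjoint edge sets $W_0$ and $U$ of sizes $\rho(2t)$ and $2t-1$. Put $Z=W_0\cup U$ and fix a $2t$-code $c$ on $W_0$. For each $t$-element set $B\subseteq U$, fix a surjection $\kappa_B$ from the rankings of $B$ onto $\{1,\dots,n\}$. Write $\nu(S)$ for the number of components of $(V,S)$. Define $F(d)$ as follows.

1. If the ranking of $W_0$ is not of the form $c(S_0,j)$ with $S_0$ closed in $W_0$, return $\{V\}$.
2. Run $L_{W_0,S_0,k_0}$ on the graph $(V,Z)$, with $k_0=\nu(S_0)-j+1$, which is positive for large $n$. Let $S\subseteq Z$ be the set of intra-cluster edges of its output.
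3. Exactly one of $U\cap S$ and $U\setminus S$ has at least $t$ edges. Let $B$ be its first $t$ edges in the fixed order on $E$. Let $k$ be the value of $\kappa_B$ on the ranking induced by $d$.
4. Return $L_{Z,S,k}(d)$, computed on $G$.

This algorithm is scale-invariant. If it stops at step 1, take $W(d)=W_0$ and apply Lemma 3. Otherwise take $W(d)=W_0\cup B$. The output $\mathcal P$ has trace $S$ on $Z$ and trace $S_0$ on $W_0$. Consider a $\mathcal P$-transformation that is ordered on $W(d)$. Step 1 is unchanged by Lemma 3, and step 2 by Lemma 9. Step 3 is unchanged because $B$ lies entirely inside or entirely outside $E_{\mathcal P}$. Step 4 is unchanged by Lemma 9 again.

For Connected-Richness, let $\mathcal P$ be connected, with $k$ clusters and traces $S$ on $Z$ and $S_0$ on $W_0$. Then $j=\nu(S_0)-\nu(S)+1$ lies in $[1,2t]$. Define $B$ from $S$ as in step 3. Choose $d$ that separates $\mathcal P$, induces $c(S_0,j)$ on $W_0$, and induces a ranking in $\kappa_B^{-1}(k)$ on $B$. By Lemma 9, step 2 produces the components of $(V,S)$, and so recovers $S$. Step 4 then returns $\mathcal P$. ∎

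### 3.3. Permutation-invariant algorithms

Like `SiR-Morse`, the algorithms above use the names of the vertices. On a complete graph, one may forbid this.

- **Permutation Invariance:** Relabelling the vertices of the input relabels the output in the same way.

The following algorithm has this property. The *eccentricity* of a vertex is the largest distance from it.

> **Algorithm 3.**
> 1. Let $R$ be the least eccentricity. If several vertices attain it, return the discrete partition. Otherwise let $z$ be the vertex attaining it.
> 2. If two distances from $z$ are equal, return the discrete partition. Otherwise list $z=v_1,v_2,\dots,v_n$ by increasing distance from $z$, so that $d(zv_n)=R$.
> 3. Cut the list wherever $d(v_iv_{i+1})\ge R$. Let $\mathcal Q$ be the resulting partition into intervals.
> 4. If $\mathcal Q\ne\{V\}$ and some $v\ne z$ has no inter-cluster edge longer than $R$, return the discrete partition. Otherwise return $\mathcal Q$.

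**Theorem 17.** *Let $G$ be the complete graph on $n\ge5$ vertices.*

*(i) Algorithm 3 satisfies Permutation Invariance, Scale Invariance, Stable Richness and $4(n-1)$-Monotonic Consistency.*

*(ii) No algorithm satisfies Permutation Invariance, Scale Invariance, Richness and $(n-1)$-Monotonic Consistency.*

**Proof.** (i) The algorithm uses only comparisons of distances and no labels, which gives both invariances.

(**Stable Richness**) It suffices to attain each partition with a distance that has no ties. For the discrete partition, make one edge $ab$ longer than all other edges meeting $\{a,b\}$, and shorter than all edges avoiding it. Then $a$ and $b$ both have least eccentricity.

For any other $\mathcal P$, list the vertices cluster by cluster, starting with a cluster of size at least two. Put $z=v_1$ and choose $d(zv_2)<\dots<d(zv_n)=R$. For $i\ge2$, make $v_iv_{i+1}$ shorter than $R$ if it is intra-cluster. Make all remaining edges longer than $R$.

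If $\mathcal P\ne\{V\}$, then $V\setminus\{z\}$ meets at least two clusters, so each $v\ne z$ has an inter-cluster edge longer than $R$. If $\mathcal P=\{V\}$, each $v\ne z$ has at least $n-4\ge1$ edges longer than $R$. In both cases the algorithm recovers $z$, the list and $\mathcal P$.

(**Monotonic Consistency**) If the algorithm stops at step 1, let $W(d)$ consist of all edges at two vertices of least eccentricity, and one longest edge at every other vertex. Otherwise, let it consist of:

- all edges at $z$;
- for each $v\ne z$, an edge $e_v$ at $v$ longer than $R$, chosen to be inter-cluster if $\mathcal Q\neq\{V\}$ is returned;
- the edges $v_iv_{i+1}$, if step 3 is reached;
- all edges at one offending vertex $v$, if $\mathcal Q$ is rejected at step 4.

Then $|W(d)|\le4(n-1)$. Let $d'$ be an $F(d)$-transformation of $d$ that is ordered on $W(d)$.

If the output is discrete or $\{V\}$, then $d'$ preserves the whole ranking of $W(d)$. After a stop at step 1, the two chosen vertices still share the least eccentricity. In the other cases, the edges $e_v$ show that $z$ is still the unique vertex of least eccentricity. The remaining edges of $W(d)$ preserve any tie at step 2, the list, the cuts and the offending vertex, as applicable. So the output is unchanged.

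Otherwise the output is $\mathcal Q\ne\{V\}$, and $zv_n$ is inter-cluster. The intra-cluster edges at $z$ form an initial segment of the edges at $z$, so Lemma 3 preserves the ranking of those edges. The new eccentricity of $z$ is thus $R'=d'(zv_n)\ge R$. The edges $e_v$ and the cut edges are inter-cluster, so their new lengths are $>R'$ and $\ge R'$ respectively. An uncut edge has $d'\le d<R\le R'$. Every step therefore has the same outcome.

(ii) Suppose such an algorithm exists. Take witnesses for the discrete partition and for $\{V\}$, with control sets $W_1$ and $W_2$ of size at most $n-1$. Relabelling the second by any permutation $\pi$ gives another witness for $\{V\}$. We average over $\pi$, as in graph packing [13]:
$$\mathbb E\,|W_1\cap\pi W_2|=\frac{|W_1||W_2|}{\binom n2}\le\frac{2(n-1)}n<2.$$
So for some $\pi$ the two control sets share at most one edge. Rescale one of the two distances so that they agree on that edge, if there is one. Together they then define a ranking of $W_1\cup\pi W_2$. It fits both witnesses, since the empty and full sets are initial segments. This contradicts Lemma 6. ∎

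## 4. Conclusions

The possibility theorem of [2] remains true when monotonicity is imposed on only about $\ln n/\ln\ln n$ distances, and Kleinberg's impossibility theorem remains true below that number. For large $n$, and apart from the single size $\rho(n)-1$, compatibility depends only on $n$ and the size of the control set, whatever the graph. Adaptive control sets have the same threshold to first order, while Permutation Invariance raises it to linear order. These constructions also answer the question in [2] of whether other algorithms satisfy the three axioms.

Our algorithms are designed to establish compatibility, and we make no claim about their quality on data. Theorem 7 reduces the size $\rho(n)-1$ to a finite problem, but we have no closed-form answer for it. The best constant in Theorem 17 is also open, as is the threshold when all inputs must satisfy the triangle inequality.
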